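# Lévy matrices down to the level spacing, and on the real axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric $N\times N$ matrices with i.i.d., symmetrically distributed entries whose tail is regularly varying with index $0<\mu<2$. Cizeau and Bouchaud computed their density of states from self-consistent equations written on the real axis. We show that these equations have exactly one solution at every energy, and that the density is real analytic away from the origin. Our main result is a local law on the optimal scale. For every interval $I$ in a fixed bounded range of energies, the number of eigenvalues in $I$ matches this density to any fixed relative accuracy, except with probability $Ce^{-cN|I|}$. The entries may be discrete, and the range may include the localized phase and the mobility edge. We deduce that on the real axis the normalized trace of the resolvent is asymptotically Cauchy, and that a diagonal element follows the law predicted by Cizeau and Bouchaud. These two laws hold after averaging the energy over any shrinking window much wider than $1/N$. If the tail of the entries has a regular density, they hold at each fixed nonzero energy.

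## I. Introduction

When the entries of a Wigner matrix have a power-law tail of index $\mu<2$, the semicircle gives way to a density of states $\rho$ with unbounded support. Cizeau and Bouchaud [1] computed $\rho$ by running the Schur recursion for the resolvent at a real energy (see also [2]). Ben Arous and Guionnet [3] established the limit in the complex plane, and noted that they could not prove uniqueness for the real-axis equations. Bouchaud and Potters [4] returned to the real-axis method and related it to the Cauchy law of Aizenman and Warzel [5].

At a real energy the resolvent feels individual eigenvalues. The question behind the method is therefore whether the self-consistent equation remains accurate on all scales above the level spacing. For light-tailed entries this is the local semicircle law [6]. Its proof uses the fact that the self-energy has an imaginary part of order one. For Lévy matrices with $\mu<1$, that imaginary part vanishes at large energies, where eigenvectors localize [7, 8].

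The known results reflect this difficulty. For stable entries, and outside a finite set of energies, Bordenave and Guionnet [9] proved a local law on intervals of length $N^{-r}$, up to logarithms. Their exponent satisfies $r\le 1/2$, with $r=\mu/(2+3\mu)$ for $\mu\le1$. They studied small energies further in [10]. Aggarwal, Lopatto and Yau [11] reached the level spacing and proved GOE statistics, for entries close to a stable law. Their results concern delocalized regions: nonzero energies for $1<\mu<2$, and small nonzero energies for almost every $\mu$.

Here we prove the local law on the optimal scale, without knowing the phase. For every symmetric entry law with a regularly varying tail of index $\mu\in(0,2)$, and every $R,\varepsilon>0$, there are $c,C>0$ such that

$$
\mathbb P\left(\Big|\#\{\text{eigenvalues in }I\}-N\int_I\rho\Big|>\varepsilon N|I|\right)\le Ce^{-cN|I|}
\tag{1.1}
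$$

for all $N$ and all intervals $I\subset[-R,R]$. The scale $1/N$ cannot be improved. The rate $N|I|$ is that of a Poisson process, which is the statistics predicted in the localized phase [7].

Section II settles the uniqueness question by the Schwarz lemma. Section III proves (1.1), and allows a bounded diagonal matrix to be added. Its main ingredient is a local limit theorem for the self-energy, in which the many small entries of a row supply the smoothing that an imaginary part would otherwise provide. Section IV derives the real-axis laws described in the abstract.

## II. The real-axis equations have a unique solution

### A. Schur elimination and the stable fixed point

Let $X$ be a symmetric random variable such that $\mathbb P(|X|>t)$ is regularly varying with index $-\mu$, where $0<\mu<2$. Set

$$
a_N=\inf\{t:\mathbb P(|X|>t)\le 1/N\},\qquad \gamma=\mu/2,\qquad p=(1+\gamma)/2 .
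$$

The Lévy matrix $\mathbf W$ is symmetric, and its entries $W_{jk}$, $j\le k$, are independent copies of $X/a_N$. We study

$$
\mathbf M=\mathbf V+\mathbf W,\qquad \mathbf G(z)=(z-\mathbf M)^{-1},\qquad g_N(z)=\frac1N\operatorname{Tr}\mathbf G(z),\qquad z=x+\mathrm i\eta,
$$

where $\mathbf V=\operatorname{diag}(v_1,\dots,v_N)$ is real and deterministic.

Let $\mathbf G^{(k)}$ be the resolvent of $\mathbf M$ with row and column $k$ removed, padded with zeros. It is independent of $h=(W_{kj})_{j\ne k}$ and of $W_{kk}$. With a bilinear bracket, Schur's formula reads

$$
\frac1{G_{kk}}=\Sigma:=z-v_k-W_{kk}-\langle h,\mathbf G^{(k)}h\rangle .
\tag{2.1}
$$

We also use the Ward identity $-\operatorname{Im}\langle u,\mathbf Gu\rangle=\eta\|\mathbf Gu\|^2$ for real $u$. Together with $G_{jj}-G^{(k)}_{jj}=G_{jk}^2/G_{kk}$, it gives

$$
\sum_j\big|G_{jj}-G^{(k)}_{jj}\big|=\frac{|\operatorname{Im}G_{kk}|}{\eta\,|G_{kk}|}\le\frac1\eta .
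\tag{2.2}
$$

The method of [1] sets $\eta=0$ and drops the off-diagonal terms in (2.1). The remaining sum $\sum_jh_j^2G_{jj}^{(k)}$ is approximately stable of index $\gamma$. Its right and left tail amplitudes $y_\pm$ are the averages of $(G_{jj})_\pm^\gamma$. We combine them into a point of the cone

$$
\mathcal K=\{y=y_+e^{\mathrm i\pi\gamma/2}+y_-e^{-\mathrm i\pi\gamma/2}:\ y_\pm\ge0\}.
$$

For $y\in\mathcal K$, let $S_y$ be the real stable variable with

$$
\mathbb Ee^{-\mathrm itS_y}=\exp\big(-\Gamma(1-\gamma)\,t^\gamma y\big),\qquad t\ge0 .
$$

For $y\neq0$ it has a bounded density $L_y$. If both $y_\pm$ are positive, then $L_y$ is positive everywhere.

For $\operatorname{Im}\zeta\ge0$, $\operatorname{Re}y>0$ and $0<s\le1$, define

$$
\Phi_s(\zeta,y)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}\exp\big(\mathrm it\zeta-\Gamma(1-\gamma)t^\gamma y\big)\,\mathrm dt .
\tag{2.3}
$$

For $y\in\mathcal K\setminus\{0\}$ this equals $\mathbb E\,(\mathrm i/(\zeta-S_y))^s$, provided $\operatorname{Im}\zeta>0$ or $s<1$. Powers are taken with the principal branch. On $\{\operatorname{Re}y\ge1/A\}$, the function $\Phi_s$ is bounded and Lipschitz in both variables.

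Given a compactly supported probability measure $\sigma$, the self-consistent equation is

$$
y=F_\gamma(z,y),\qquad\text{where}\quad F_s(z,y)=\int\Phi_s(z-v,y)\,\sigma(\mathrm dv).
\tag{2.4}
$$

For $\sigma=\delta_0$ and $\eta>0$ this is, up to normalization, the equation of [3]. For $\sigma=\delta_0$ and $\eta=0$ it says

$$
y_\pm=\mathbb E\big[\,|x-S_y|^{-\gamma}\,;\ \pm(x-S_y)>0\,\big].
$$

These are the real-axis equations of [1, 2, 4] for the scale $y_++y_-$ and the asymmetry $(y_+-y_-)/(y_++y_-)$.

### B. From Schur to Schwarz

Although $S_y$ is real, the map in (2.4) is holomorphic in $y$. We can therefore argue as one does for subordination equations in free probability [13, 14].

**Theorem 1.** *For every $z$ with $\operatorname{Im}z\ge0$, equation (2.4) has exactly one solution $y(z)$ in $\mathcal K\setminus\{0\}$, and it lies in the interior of $\mathcal K$. On the real axis, $y(x)$ and*

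$$
\rho(x):=\int L_{y(x)}(x-v)\,\sigma(\mathrm dv)>0
$$

*are $C^\infty$, and are real analytic outside the support of $\sigma$.*

*Moreover, fix $R,A\ge1$, and let $|z|\le R+1$ and $\operatorname{supp}\sigma\subset[-R,R]$. Then $y(z)$ is jointly continuous in $(z,\sigma)$, and*

$$
|y-y(z)|\le C_{R,A}\,|y-F_\gamma(z,y)|\qquad\text{for }y\in\mathcal K,\ \ 1/A\le|y|\le A .
\tag{2.5}
$$

*Proof.* The expectation formula shows that $F_\gamma$ takes its values in $\mathcal K$, and that

$$
\operatorname{Re}F_\gamma(z,y)\ge\cos(\pi\gamma/2)\int\mathbb E|z-v-S_y|^{-\gamma}\,\sigma(\mathrm dv).
$$

Formula (2.3) gives $|F_\gamma(z,y)|\le C/|y|$. Hence any solution satisfies $c_R\le|y|\le C$.

If $\eta>0$, then $F_\gamma(z,\cdot)$ extends continuously to $\mathcal K$, is bounded by $\eta^{-\gamma}$, and does not vanish. Brouwer's theorem gives a solution. Letting $\eta\downarrow0$ along a subsequence gives one for real $z$.

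Every solution is interior. For $\eta>0$, this is because $F_\gamma$ is an average of interior points. For $\eta=0$, suppose $y_+>0$. Then $S_y$ is unbounded above, so $x-v-S_y$ is negative with positive probability, and the equation forces $y_->0$. In the same way $y_->0$ forces $y_+>0$.

The map $F_\gamma(z,\cdot)$ is holomorphic, nonzero, and tends to zero at infinity. It is thus neither constant nor the identity. By the open mapping theorem it sends the interior of $\mathcal K$ into itself. That interior is conformally a disc. By the Schwarz lemma, a holomorphic self-map of the disc other than the identity has at most one fixed point, and its derivative there differs from $1$. So $y(z)$ is unique and

$$
\partial_yF_\gamma(z,y(z))\ne1 .
\tag{2.6}
$$

The pairs $(z,\sigma)$ in the statement form a compact set. Continuity therefore follows from uniqueness and the bounds on $|y|$.

If (2.5) failed, there would be a convergent sequence $(z_n,\sigma_n,y_n)$ along which $|y_n-F_\gamma(z_n,y_n)|/|y_n-y(z_n)|\to0$. By uniqueness, $y_n$ would tend to the limiting fixed point. The ratio would then tend to $|1-\partial_yF_\gamma|$, contradicting (2.6).

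The integral (2.3) is smooth in real $\zeta$, so (2.6) and the implicit function theorem make $y(x)$ smooth. For analyticity we use

$$
\Phi_s(\zeta,y)=\frac{(-\mathrm i\zeta)^{-s}}{\Gamma(s)}\int_0^\infty t^{s-1}\exp\big(-t-\Gamma(1-\gamma)t^\gamma(-\mathrm i\zeta)^{-\gamma}y\big)\,\mathrm dt .
$$

This is a change of variables when $\zeta\in\mathrm i(0,\infty)$, and it extends by analytic continuation. Since $\gamma<1$, the right side is holomorphic for $\zeta\notin-\mathrm i[0,\infty)$ and all $y$. The analytic implicit function theorem therefore applies outside $\operatorname{supp}\sigma$.

Finally, Fourier inversion gives $\pi\rho(x)=\operatorname{Re}F_1(x,y(x))$. This is positive because $y(x)$ is interior. ∎

## III. The density of states is accurate down to the level spacing

### A. The local law

From now on $\sigma=N^{-1}\sum_j\delta_{v_j}$. Define

$$
\mathfrak g_j(z)=-\mathrm i\,\Phi_1(z-v_j,y(z)),\qquad \mathfrak g(z)=\frac1N\sum_j\mathfrak g_j(z).
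$$

On the real axis, $-\operatorname{Im}\mathfrak g_j(x)=\pi L_{y(x)}(x-v_j)$.

**Theorem 2.** *Let $X$ be symmetric, with a regularly varying tail of index $\mu\in(0,2)$, and let $R\ge1$. There are $c,C>0$ and a sequence $\varepsilon_N\to0$, depending only on $R$ and the law of $X$, with the following property. If $\max_j|v_j|\le R$, $|x|\le R$, $0<\eta\le1$ and $\varepsilon_N\le\varepsilon\le1$, then for all deterministic weights $|\omega_j|\le1$,*

$$
\mathbb P\left(\Big|\frac1N\sum_j\omega_j\big(G_{jj}(z)-\mathfrak g_j(z)\big)\Big|>\varepsilon\right)\le C\exp\big(-c\,\varepsilon^{48/\mu}N\eta\big).
\tag{3.1}
$$

Let $\lambda_l$ and $\mathbf u_l$ be the eigenvalues and orthonormal eigenvectors of $\mathbf M$. A standard smoothing argument, given in Appendix B, yields the following.

**Corollary 3.** *Take $X$, $R$ and $\mathbf V$ as in Theorem 2. For each $\varepsilon>0$ there are $c,C>0$, independent of $N$ and $\mathbf V$, such that for every interval $I\subset[-R,R]$ and every deterministic $B\subset\{1,\dots,N\}$,*

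$$
\mathbb P\left(\Big|\sum_{\lambda_l\in I}\sum_{j\in B}\mathbf u_l(j)^2-\sum_{j\in B}\int_IL_{y(x)}(x-v_j)\,\mathrm dx\Big|>\varepsilon N|I|\right)\le Ce^{-cN|I|}.
$$

Taking all indices in $B$ gives (1.1). A union bound then shows that, with probability tending to one, every subinterval of $[-R,R]$ of length $C\log N/N$ contains an eigenvalue.

Smaller sets $B$ describe the overlaps between the eigenvectors of $\mathbf V$ and those of $\mathbf V+\mathbf W$. In the averaged sense of the corollary, the squared overlap is $L_{y(x)}(x-v_j)/(N\rho(x))$. A stable density thus replaces the Lorentzian obtained for Gaussian noise (see [4]).

For $\mathbf V=0$, Theorem 2 at fixed $z$ identifies $\rho$ with the density of the limit law of [3]. This density was known to be continuous, and analytic for large $|x|$ [12]. By Theorem 1 it is positive and smooth everywhere, and analytic at every $x\ne0$.

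The proof of Theorem 2 follows three averages of the diagonal of the resolvent. For $d\in\mathbb C^N$ with all $\operatorname{Im}d_j\le0$, put

$$
Y_s(d)=\frac1N\sum_j(\mathrm id_j)^s,\qquad s\in\{\gamma,p,1\}.
$$

For $s<1$, $\operatorname{Re}Y_s$ is comparable to $N^{-1}\sum_j|d_j|^s$. We call $d$ **$A$-regular** if

$$
\operatorname{Re}Y_\gamma\ge1/A,\qquad \operatorname{Re}Y_p\le A,\qquad \operatorname{Re}Y_1\le A .
$$

Errors are measured by

$$
\Delta=\big(\theta_N+(N\eta)^{-\gamma/6}\big)^{1/4},\qquad
\theta_N=\sup_{\operatorname{Re}w\ge0}\frac{\big|N\,\mathbb E(1-e^{-wW_{12}^2})-\Gamma(1-\gamma)w^\gamma\big|}{1+|w|^p}.
$$

Appendix A shows that $\theta_N\to0$. Below, constants may depend on $A$, $R$ and the law of $X$. We assume that $\eta\le1$ and that $N\eta$ exceeds a large constant. In particular $N$ is large and $\Delta\le1$.

### B. A local limit theorem for one row

Write $\mathbb E_k$ for the expectation over row $k$, and $d^{(k)}$ for the diagonal of $\mathbf G^{(k)}$.

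**Proposition 4.** *If $d^{(k)}$ is $A$-regular, then for $s\in\{\gamma,p,1\}$,*

$$
\big|\mathbb E_k(\mathrm iG_{kk})^s-\Phi_s\big(z-v_k,Y_\gamma(d^{(k)})\big)\big|\le C\Delta .
$$

*In particular, $\mathbb E_k|\operatorname{Im}G_{kk}|\le C$.*

The case $s=1$ is the delicate one. In the localized phase, the mean of $\operatorname{Im}G_{kk}$ comes from the rare event that $|\Sigma|$ is of order $\eta$. Convergence of $\Sigma$ in law gives no information about that event.

In this subsection and the next, the minor is fixed. We write $\mathbf G$, $Y_\gamma$ and $\mathbb E$ for $\mathbf G^{(k)}$, $Y_\gamma(d^{(k)})$ and $\mathbb E_k$. We start from

$$
(\mathrm i/\Sigma)^s=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{\mathrm it\Sigma}\,\mathrm dt .
\tag{3.2}
$$

At low frequencies we use the estimate

$$
\Big|\mathbb Ee^{\mathrm it\Sigma}-\exp\big(\mathrm it(z-v_k)-\Gamma(1-\gamma)t^\gamma Y_\gamma\big)\Big|\le C(1+t)^2\Delta^4,\qquad t\ge0 .
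\tag{3.3}
$$

To prove it, let $Q=\sum_{j\ne l}h_jh_lG_{jl}$. By Appendix A, for $K\ge1$,

$$
\mathbb P(\max_j|h_j|>K)\le CK^{-\gamma},\qquad \mathbb E[h_j^2;|h_j|\le K]\le CK^2/N .
$$

The Ward identity and regularity give $\sum_{j,l}|G_{jl}|^2\le AN/\eta$. Since the truncated entries are centred, a second-moment bound yields

$$
\mathbb E\min(1,|Q|)\le CK^{-\gamma}+CK^2(N\eta)^{-1/2}.
$$

With $K=(N\eta)^{1/6}$ this is at most $C\Delta^4$. Also $\mathbb E\min(1,|W_{kk}|)\le CN^{-1/2}$. The function $e^{\mathrm it\zeta}$ is bounded and $t$-Lipschitz on the upper half-plane. We may therefore drop $Q$ and $W_{kk}$ from $\Sigma$ at cost $C(1+t)\Delta^4$.

It remains to compare $\prod_j\mathbb Ee^{-w_jh_j^2}$ with $\prod_je^{-\Gamma(1-\gamma)w_j^\gamma/N}$, where $w_j=\mathrm itG_{jj}$. All factors have modulus at most one, so the difference is bounded by

$$
\frac{\theta_N}N\sum_j(1+|w_j|^p)+\frac C{N^2}\sum_j|w_j|^{2\gamma}\le C(1+t)^2\Big(\theta_N+\frac1{N\eta}\Big).
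$$

Here we used regularity and $|G_{jj}|^\gamma\le1/\eta$. This proves (3.3).

### C. Small entries smooth the self-energy

At frequency $T$ we use only the entries of size $T^{-1/2}$, of which there are roughly $T^\gamma$. Each one moves $\Sigma$ by about $1/T$ through its diagonal term. Its coupling to the rest of the row is controlled by $\operatorname{Im}\Sigma$. This coupling is therefore small on the rare event that we need to understand.

Set $\beta=\mathbf Gh$ and $b_j=|\beta_j|^2+1/N$. The Ward identity gives $\operatorname{Im}\Sigma=\eta(1+\|\beta\|^2)$, so

$$
\frac1N\sum_jb_j\le\frac{\operatorname{Im}\Sigma}{N\eta}.
$$

With a large constant $C_0$, define

$$
R_T=\frac1N\sum_j\left[\frac{T^2b_j}{(1+T|\Sigma|)^3}+T\,\mathbf 1\{T|\Sigma|^2\le C_0b_j\}\right].
$$

When $T$ runs over a geometric sequence of ratio $2$, the $j$-th bracket sums to at most $Cb_j/|\Sigma|^2$. Therefore

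$$
\sum_TR_T\le\frac C{N\eta}\,\frac{\operatorname{Im}\Sigma}{|\Sigma|^2}.
\tag{3.4}
$$

The number of scales does not appear in this bound. This is why no logarithm is lost in Theorem 2.

**Lemma 5.** *Let $T\ge1$, and let $\psi\in C^3(\mathbb R)$ be supported in $[1/2,2]$ with $\|\psi\|_{C^3}\le1$. Set $\phi(\zeta)=\int\psi(t/T)e^{\mathrm it\zeta}\,\mathrm dt$. If the diagonal of $\mathbf G$ is $A$-regular, then*

$$
|\mathbb E\phi(\Sigma)|\le C/T+C\,\mathbb ER_T .
$$

*Proof.* Three integrations by parts give

$$
|\phi^{(r)}(\zeta)|\le\frac{C\|\psi\|_{C^3}\,T^{1+r}}{(1+T|\zeta|)^3},\qquad \operatorname{Im}\zeta\ge0,\quad r=0,1,2 .
\tag{3.5}
$$

If $T>N$, then $Tb_j\ge1$, so $|\phi(\Sigma)|\le CR_T$. If $T$ is bounded, the claim is trivial. We may thus assume that $T$ is large and $T\le N$.

*Step 1: the entries to be used.* Regularity provides $\delta=\delta(A)>0$ such that

$$
J=\{j:\delta\le|G_{jj}|\le1/\delta\}
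$$

has at least $\delta N$ elements. Indeed, the indices outside $J$ contribute at most $\delta^\gamma+CA\delta^{p-\gamma}$ to $\operatorname{Re}Y_\gamma$, and those in $J$ at most $\delta^{-\gamma}|J|/N$.

Call $j\in J$ *dormant* if $|h_j|\le N^{-1/2}$, and *active* if $T^{-1/2}<|h_j|\le2T^{-1/2}$. Let $J'$ be the set of indices of either kind. An index of $J$ is dormant with probability tending to one. Hence $|J'|\ge\delta N/2$ except with probability $e^{-cN}$. The exceptional event contributes at most $CTe^{-cN}\le C/T$.

Condition on such a set $J'$, and on all entries of the row outside $J'$. The indices of $J'$ are then active independently, with some probability $q$. By Appendix A, the mean $m=q|J'|$ satisfies

$$
cT^{\gamma/2}\le m\le CT^p,
$$

and $q\to0$ uniformly in $T\le N$.

Let $\mathbb E_{[n]}$ denote expectation given, in addition, that exactly $n$ indices are active. A configuration with $n+1$ active indices can be sampled from one with $n$ as follows. Choose a dormant index $j$ uniformly, and replace $h_j$ by an independent value $u$ drawn from the active law.

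*Step 2: activating one entry.* This replacement changes $\Sigma$ into $\Sigma-u^2G_{jj}+D_1+D_2$, where

$$
D_1=-2u(\beta_j-h_jG_{jj}),\qquad D_2=h_j(2\beta_j-h_jG_{jj}).
$$

Since $|h_j|\le\min(\sqrt{b_j},T^{-1/2})$, we have

$$
|D_1|+|D_2|\le C\sqrt{b_j/T},\qquad |D_2|\le Cb_j,\qquad |u^2G_{jj}|\le C/T .
$$

Both $\Sigma-u^2G_{jj}$ and the new self-energy lie in the upper half-plane.

Suppose first that $T|\Sigma|^2>C_0b_j$. For large $C_0$ this implies $|D_1|+|D_2|\le|\Sigma|/2$. Thus $1+T|\zeta|\ge c(1+T|\Sigma|)$ on the segment joining these two points. Expand $\phi$ at $\Sigma-u^2G_{jj}$ with a second-order remainder. The term linear in $D_1$ vanishes on averaging over the sign of $u$. By (3.5),

$$
\Big|\mathbb E_u\big[\phi(\Sigma-u^2G_{jj}+D_1+D_2)-\phi(\Sigma-u^2G_{jj})\big]\Big|\le\frac{C\|\psi\|_{C^3}\,T^2b_j}{(1+T|\Sigma|)^3}.
$$

If instead $T|\Sigma|^2\le C_0b_j$, we bound the same difference by $C\|\psi\|_{C^3}T$.

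For $n\le2m$ there are at least $\delta N/4$ dormant indices. The average of these errors over dormant $j$ is therefore at most $C\|\psi\|_{C^3}R_T$.

In the main term, replace the average over dormant indices by the average over $J'$. This costs at most

$$
C\|\psi\|_{C^3}\frac nN\,\frac T{(1+T|\Sigma|)^3}\le C\|\psi\|_{C^3}R_T,
$$

because $n\le CT$ and $b_j\ge1/N$. Define

$$
(\mathcal J\phi)(\zeta)=\frac1{|J'|}\sum_{j\in J'}\mathbb E_u\,\phi(\zeta-u^2G_{jj}).
$$

We have shown that, for $n\le 2m$ and every $\psi\in C^3$ supported in $[1/2,2]$,

$$
\big|\mathbb E_{[n+1]}\phi(\Sigma)-\mathbb E_{[n]}(\mathcal J\phi)(\Sigma)\big|\le C\|\psi\|_{C^3}\,\mathbb E_{[n]}R_T .
\tag{3.6}
$$

*Step 3: iteration.* The operator $\mathcal J$ multiplies $\psi(\tau)$ by

$$
\widehat J(\tau)=\frac1{|J'|}\sum_{j\in J'}\mathbb E_u\exp\big(-\mathrm i\tau\,Tu^2\,G_{jj}\big).
$$

By (A.2), the law of $Tu^2$ converges, uniformly in $T\le N$, to a law with positive density on $(1,4)$. The numbers $\tau G_{jj}$ lie in a compact subset of the closed lower half-plane that does not contain $0$. Hence $|\widehat J|\le1-c$ on $[1/2,2]$. The first three derivatives of $\widehat J$ are bounded there, so for some $c_1>0$,

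$$
\|\widehat J^{\,l}\psi\|_{C^3}\le Ce^{-c_1l}\qquad(l\ge0).
$$

Fix a small $\kappa>0$. For $|n-m|\le\kappa m$, apply (3.6) repeatedly, $\lfloor\kappa m\rfloor$ times. This gives

$$
|\mathbb E_{[n]}\phi(\Sigma)|\le CTe^{-c_1\kappa m}+C\sum_{1\le l\le\kappa m}e^{-c_1l}\,\mathbb E_{[n-l]}R_T .
\tag{3.7}
$$

Let $P(n)$ be the binomial probability of having $n$ active indices. For $n\ge(1-2\kappa)m$ and $\kappa$ small enough,

$$
\frac{P(n)}{P(n-1)}\le\frac m{n(1-q)}\le e^{c_1/2}.
$$

Thus $P(n)\le e^{c_1l/2}P(n-l)$ for every term in (3.7). Multiply (3.7) by $P(n)$ and sum over $|n-m|\le\kappa m$. The second term then contributes at most $C$ times the conditional mean of $R_T$.

The remaining values of $n$ have probability at most $2e^{-cm}$. Since $m\ge cT^{\gamma/2}$, we have $Te^{-cm}\le C/T$. Averaging over the conditioning proves the lemma. ∎

*Proof of Proposition 4.* Take a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{l\in\mathbb Z}\chi(2^{-l}t)=1$ for $t>0$. Let $T_0=1/\Delta$. Split (3.2) using the cutoffs $\chi(t/T)$ for $T=T_0,2T_0,4T_0,\dots$, together with a remainder that equals $1$ for $t\le T_0/2$ and vanishes for $t\ge T_0$.

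By (3.3), the remainder reproduces the corresponding part of (2.3) up to $CT_0^3\Delta^4=C\Delta$. The rest of (2.3) is $O(1/T_0)$, because $\operatorname{Re}Y_\gamma\ge1/A$.

Lemma 5 applies to each of the other pieces, with $\psi(\tau)$ a fixed multiple of $(T\tau)^{s-1}\chi(\tau)$. Summing with (3.4), we get

$$
\big|\mathbb E(\mathrm i/\Sigma)^s-\Phi_s(z-v_k,Y_\gamma)\big|\le C\Delta+\frac C{N\eta}\,\mathbb E\frac{\operatorname{Im}\Sigma}{|\Sigma|^2}.
$$

The last expectation is finite and equals $\operatorname{Re}\mathbb E(\mathrm i/\Sigma)$. Since $N\eta$ is large, the case $s=1$ bounds it by a constant. The claim follows for all three values of $s$. ∎

### D. From one row to the whole matrix

Let $d$ now be the diagonal of the full resolvent. By (2.2), the bounded-differences inequality gives concentration only for $\eta\gg N^{-1/2}$. We instead concentrate the error in the self-consistent equation, in the spirit of Chatterjee's treatment of mean-field equations [15].

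**Proposition 6.** *Let $s\in\{\gamma,p,1\}$, let $|\omega_j|\le1$, and let $C_1\Delta\le\varepsilon\le1$ with $C_1$ large. Set*

$$
Z(d)=\operatorname{Re}\frac1N\sum_j\omega_j\Big[(\mathrm id_j)^s-\Phi_s\big(z-v_j,Y_\gamma(d)\big)\Big].
$$

*Then*

$$
\mathbb P\big(d\text{ is }A\text{-regular and }Z(d)\ge\varepsilon\big)\le C\exp\big(-c\,\varepsilon^{1+1/\gamma}N\eta\big).
$$

*Proof.* Let $\mathcal B$ be the set of $A$-regular vectors with $Z\ge\varepsilon$, which we may assume is nonempty. Using the $\ell^1$ distance, put

$$
r=\eta\operatorname{dist}(d,\mathcal B),\qquad r_k=\eta\operatorname{dist}(d^{(k)},\mathcal B).
$$

By (2.2),

$$
|r-r_k|\le|\operatorname{Im}G_{kk}|/|G_{kk}|\le1 .
\tag{3.8}
$$

Hölder continuity of the power function and Jensen's inequality give

$$
\frac1N\sum_j\big|(\mathrm id_j)^s-(\mathrm id_j')^s\big|\le C\big(\|d-d'\|_1/N\big)^s .
\tag{3.9}
$$

Let $r_*=c\,\varepsilon^{1/\gamma}N\eta$ with $c$ small. By (3.9), every vector within distance $r_*/\eta$ of $\mathcal B$ is $2A$-regular and satisfies $Z\ge\varepsilon/2$.

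Fix $2\le l\le r_*-3$. Let $f$ equal $1$ on $[0,l]$, equal $0$ on $[l+1,\infty)$, and be linear in between. On the event $r_k\le r_*$, define

$$
\xi_k=(\mathrm iG_{kk})^s-\Phi_s\big(z-v_k,Y_\gamma(d^{(k)})\big),
$$

and set $\xi_k=0$ otherwise. By (2.2) and (3.9), $|Y_\gamma(d)-Y_\gamma(d^{(k)})|\le C\Delta$. Hence

$$
\frac\varepsilon2\,\mathbb Ef(r)\le\mathbb E[Z(d)f(r)]\le\frac1N\sum_k\big|\mathbb E[\xi_kf(r)]\big|+C\Delta\,\mathbb Ef(r).
\tag{3.10}
$$

Since $r_k$ does not depend on row $k$, Proposition 4 gives

$$
|\mathbb E[\xi_kf(r_k)]|\le C\Delta\,\mathbb Ef(r_k).
$$

The difference $f(r)-f(r_k)$ vanishes outside the event $\mathcal A_k=\{l-1<r_k<l+2\}$, which is also independent of row $k$. On this event $|\xi_k|\le C+|G_{kk}|$, so (3.8) gives

$$
|\xi_k|\,|f(r)-f(r_k)|\le C+|\operatorname{Im}G_{kk}| .
$$

By Proposition 4, the right side has bounded conditional mean on $\mathcal A_k$. Therefore

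$$
|\mathbb E[\xi_kf(r)]|\le C\Delta\,\mathbb Ef(r)+C\,\mathbb P(\mathcal A_k).
$$

Insert this in (3.10). Since $\varepsilon\ge C_1\Delta$ and $\mathcal A_k\subset\{l-2<r\le l+3\}$, we obtain

$$
\varepsilon\,\mathbb P(r\le l-2)\le C\,\mathbb P(l-2<r\le l+3).
$$

Thus $\mathbb P(r\le l+3)\ge(1+c\varepsilon)\,\mathbb P(r\le l-2)$. Iterating over $l=2,7,12,\dots$ gives $\mathbb P(r=0)\le Ce^{-c\varepsilon r_*}$. ∎

*Proof of Theorem 2.* Take $\varepsilon_N$ to be a large multiple of $\theta_N^{1/4}$. By adjusting $c$ and $C$, we may assume that $\varepsilon$ is below a small constant and that $\varepsilon^{48/\mu}N\eta$ exceeds a large one. Since $48/\mu=24/\gamma$, we then have $\varepsilon\ge C_1\Delta$ at height $\eta$ and at all greater heights.

We descend through the heights $2^n\eta$, starting from the one in $(1/2,1]$. A multiplicative descent of this kind is used in [16]. We claim that $d$ remains $A_0$-regular, for a suitable constant $A_0$.

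At the first height $|G_{jj}|\le2$, which gives the two upper bounds in the definition of regularity. Also $|\Sigma|\le C+|W_{kk}|+2\|h\|^2$ is tight, so $\mathbb E|G_{kk}|\ge c$. By (2.2), changing one row changes $N^{-1}\sum_j|G_{jj}|$ by at most $4/N$. The bounded-differences inequality, applied to the rows of the lower triangle, shows that $\operatorname{Re}Y_\gamma\ge c$ except with probability $e^{-cN}$.

Choose $A_0$ large enough for this first step. By Theorem 1 we can also require, throughout the range of $z$ and $\sigma$, that

$$
\operatorname{Re}y(z)\ge2/A_0,\qquad |F_p(z,y(z))|+|F_1(z,y(z))|\le A_0/2 .
$$

The Ward identity gives $|\partial_\eta G_{jj}|\le|\operatorname{Im}G_{jj}|/\eta$. Halving the height therefore changes each $|G_{jj}|$ and each $|\operatorname{Im}G_{jj}|$ by a factor between $1/2$ and $2$. So $A_0$-regularity at one height implies $A$-regularity at the next, where $A=C_\mu A_0$.

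At that next height, apply Proposition 6 with constant weights $\pm1,\pm\mathrm i$. Outside its exceptional events,

$$
|Y_s-F_s(z,Y_\gamma)|\le2\varepsilon,\qquad s\in\{\gamma,p,1\}.
$$

The stability bound (2.5) and the Lipschitz continuity of $F_s$ then give

$$
|Y_\gamma-y(z)|\le C\varepsilon,\qquad |Y_s-F_s(z,y(z))|\le C\varepsilon .
\tag{3.11}
$$

As $\varepsilon$ is small, this restores $A_0$-regularity.

At the final height, apply Proposition 6 with $s=1$ and weights $\pm\omega_j,\pm\mathrm i\omega_j$. Together with (3.11), it bounds the average in (3.1) by $C\varepsilon$. The total probability of failure is at most

$$
e^{-cN}+C\sum_{n\ge0}\exp\big(-c\,\varepsilon^{1+1/\gamma}2^nN\eta\big)\le C\exp\big(-c\,\varepsilon^{48/\mu}N\eta\big).
$$

Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

## IV. The resolvent of a Lévy matrix on the real axis

We now take $\mathbf V=0$. At $\eta=0$ the Ward identity gives no reason to neglect the off-diagonal terms in (2.1). The calculation of [1] nevertheless gives the right law. The reason is that a bounded holomorphic function of the resolvent has the same local average on the real axis as just above it, where those terms are negligible.

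Say that $X$ has a **regular tail** if, on some half-line $(t_0,\infty)$, its law has a $C^1$ density $f_X$ with $|tf_X'(t)|\le Cf_X(t)$. Symmetric stable, Pareto and Student laws are examples.

**Theorem 7.** *Let $X$ be as in Theorem 2, let $\mathbf V=0$, and fix $x\in\mathbb R$. Consider either of the following real energies:*

*(a) $x_N=x+\eta_NU$, where $\eta_N\to0$, $N\eta_N\to\infty$, and $U$ is independent of $\mathbf W$ with any fixed density;*

*(b) $x_N=x$, provided that $x\ne0$ and $X$ has a regular tail.*

*Then $g_N(x_N)$ and $G_{11}(x_N)$ each converge in law. Their limiting densities are, respectively,*

$$
P(g)=\frac{\rho(x)}{(g-\operatorname{Re}\mathfrak g(x))^2+\pi^2\rho(x)^2},
\qquad
P(G)=\frac1{G^2}\,L_{y(x)}\Big(x-\frac1G\Big).
$$

Both densities have an inverse-square tail with amplitude $\rho(x)$, as anticipated in [1, 4].

### A. Averaging over many levels

For (a) we use the Cauchy averaging of Aizenman and Warzel [5]. Suppose first that the density of $U$ is the Poisson kernel of a point $w$ in the upper half-plane. Put $z_N=x+\eta_Nw$.

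For $t>0$, the functions $e^{-\mathrm itg_N(z)}$ and $e^{\mathrm it/G_{11}(z)}$ are bounded and holomorphic in the upper half-plane. Their averages over $x_N$ therefore equal their values at $z_N$. Theorem 2 gives

$$
\mathbb Ee^{-\mathrm itg_N(x_N)}\longrightarrow e^{-\mathrm it\operatorname{Re}\mathfrak g(x)-\pi t\rho(x)} .
$$

By (3.11), (2.2) and (3.9), the diagonal $d^{(1)}$ at $z_N$ is $2A_0$-regular with probability tending to one, and $Y_\gamma(d^{(1)})\to y(x)$ in probability. Hence (3.3) gives

$$
\mathbb Ee^{\mathrm it/G_{11}(x_N)}\longrightarrow\mathbb Ee^{\mathrm it(x-S_{y(x)})}.
$$

The left sides of these two limits are linear functionals of the density of $U$, of norm at most one on $L^1$. Poisson kernels span a dense subspace of $L^1$, so the limits hold for every density. Complex conjugation covers $t<0$. This proves (a).

### B. Removing the average

For (b) we use a small dilation, which shifts the spectrum near $x\ne0$. Dilating only the larger entries has almost the same effect, and it hardly changes the law of the matrix.

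Let $\eta=(\log N)/N$, and let $x'=x+\eta U$ with $U$ independent and uniform on $[0,1]$. Define $\delta$ by $1+\delta=x/x'$, so that $|\delta|\le C\eta$. Take a smooth function $0\le\chi\le1$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Set

$$
\widetilde W_{jk}=W_{jk}\big(1+\delta\,\chi(N^{1/4}|W_{jk}|)\big).
$$

Given $\delta$, this transformation of an entry is the identity on $|W_{jk}|\le N^{-1/4}$. Elsewhere the regular-tail assumption shows that it multiplies the density by $1+O(\delta)$. Squared Hellinger distance is subadditive over independent entries. Its value between the laws of $\mathbf W$ and $\widetilde{\mathbf W}$ is therefore at most

$$
CN^2\delta^2\,\mathbb P(|W_{12}|>N^{-1/4})\le C(\log N)^2N^{-1+p/2}\longrightarrow0 .
$$

It thus suffices to prove (b) for $\widetilde{\mathbf W}$.

Write $\widetilde{\mathbf W}=(1+\delta)(\mathbf W+\mathbf E)$. Then $\mathbf E=-\delta(1+\delta)^{-1}\mathbf W'$, where $W'_{jk}=W_{jk}\big(1-\chi(N^{1/4}|W_{jk}|)\big)$. The entries of $\mathbf W'$ are centred and bounded by $2N^{-1/4}$. By (A.1), their variances sum to at most $CN^{-(1-p)/2}$ in each row.

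The matrix Bernstein inequality [17] states that independent, centred, symmetric $N\times N$ matrices $\mathbf Z_l$ with $\|\mathbf Z_l\|\le K$ satisfy

$$
\mathbb P\Big(\Big\|\sum_l\mathbf Z_l\Big\|\ge t\Big)\le2N\exp\left(-\frac{t^2/2}{\|\sum_l\mathbb E\mathbf Z_l^2\|+Kt/3}\right).
$$

It follows that $\|\mathbf E\|\le\eta N^{-c}$ with probability tending to one.

By Corollary 3, with probability tending to one, $\mathbf W$ has at most $CN\eta$ eigenvalues within $2\eta$ of $x$. Averaging over $U$, the distance from $x'$ to the spectrum is then at least $1/(N\log N)$, except with probability $O(1/\log N)$. On these events,

$$
\|\mathbf G(x')\|\,\|\mathbf E\|\le\tfrac12,\qquad \|\mathbf G(x')e_j\|\le C(\log N)^2\,\|\mathbf G(x+\mathrm i\eta)e_j\| .
$$

The resolvent expansion and the Ward identity now give, for every $j$,

$$
\big|(x'-\mathbf W-\mathbf E)^{-1}_{jj}-G_{jj}(x')\big|\le2\|\mathbf E\|\,\|\mathbf G(x')e_j\|^2\le CN^{-c}(\log N)^4\,|\operatorname{Im}G_{jj}(x+\mathrm i\eta)| .
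$$

The average of the last factor over $j$ is tight by Theorem 2. By exchangeability, so is its value at $j=1$. Finally,

$$
(x-\widetilde{\mathbf W})^{-1}=(1+\delta)^{-1}(x'-\mathbf W-\mathbf E)^{-1}.
$$

The normalized trace and the $(1,1)$ element of this matrix therefore have the same limits in law as $g_N(x')$ and $G_{11}(x')$. These are given by (a), which proves (b). ∎

Some questions remain. We have not optimized the exponent $48/\mu$ in (3.1), and Poisson fluctuations suggest that the right value is $2$. The symmetry of the entries is essential to the cancellation in Lemma 5, and it would be interesting to dispense with it. We also leave open whether the energy average in Theorem 7 can be removed at $x=0$, or for discrete entries.

## Appendix A: Regularly varying tails

Let $\bar\nu_N(u)=N\,\mathbb P(|W_{12}|>u)$. We use standard properties of regularly varying functions [18]. First, $a_N=N^{1/\mu+o(1)}$ and $\bar\nu_N(u)\to u^{-\mu}$. Since $\mu<2$, we have $a_N/\sqrt N\to\infty$, and so $\mathbb P(|W_{12}|\le N^{-1/2})\to1$.

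For $0<\gamma'<\gamma<\gamma''<1$ and large $N$, Potter's bounds give

$$
\begin{aligned}
\bar\nu_N(u)&\le Cu^{-2\gamma'}&&(u\ge1),\\
\bar\nu_N(u)&\le Cu^{-2\gamma''}&&(0<u\le1),\\
\bar\nu_N(u)&\ge cu^{-2\gamma'}&&(N^{-1/2}\le u\le1).
\end{aligned}
\tag{A.1}
$$

When $ua_N$ is bounded, the middle estimate follows instead from $\bar\nu_N\le N\le Ca_N^{2\gamma''}$. In particular, $\mathbb E\min(1,W_{12}^2)\le C/N$.

The uniform convergence theorem gives

$$
\bar\nu_N(\lambda u)/\bar\nu_N(u)\longrightarrow\lambda^{-\mu},\qquad\text{uniformly for }u\ge N^{-1/2},\ \ 1\le\lambda\le2 .
\tag{A.2}
$$

With $\gamma'=\gamma/2$ and $\gamma''=p$, these are the estimates used in Sections III and IV.

It remains to show that $\theta_N\to0$. The finite measures $N\min(1,h^2)\,\mathbb P(W_{12}\in\mathrm dh)$ converge weakly to $\min(1,h^2)\,\gamma|h|^{-1-\mu}\,\mathrm dh$, since (A.1) controls their mass near zero and near infinity. Hence

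$$
N\,\mathbb E\big(1-e^{-wW_{12}^2}\big)\longrightarrow\int(1-e^{-wh^2})\,\gamma|h|^{-1-\mu}\,\mathrm dh=\Gamma(1-\gamma)w^\gamma,
$$

uniformly on bounded subsets of $\{\operatorname{Re}w\ge0\}$. For $|w|\ge1$, (A.1) bounds the modulus of the left side by

$$
2N\,\mathbb E\min(1,|w|W_{12}^2)\le C|w|^{\gamma''}.
$$

Choosing $\gamma''<p$ gives $\theta_N\to0$.

## Appendix B: From the resolvent to intervals

We prove Corollary 3. Let

$$
\mathsf m=\frac1N\sum_l\sum_{j\in B}\mathbf u_l(j)^2\,\delta_{\lambda_l},\qquad P_\eta(x)=\frac{\eta}{\pi(x^2+\eta^2)} .
$$

Then $\pi(P_\eta*\mathsf m)(x)=-N^{-1}\sum_{j\in B}\operatorname{Im}G_{jj}(x+\mathrm i\eta)$.

Take a small $\kappa>0$, and set $\eta=\kappa^2|I|$ and $\eta'=\kappa|I|$. At distance $t$ from the nearest endpoint of $I$, we have $|\mathbf 1_I-P_\eta*\mathbf 1_I|\le\min(1,\eta'^2/t^2)$. Consequently,

$$
\Big|\mathsf m(I)-\int_IP_\eta*\mathsf m\Big|\le2\pi\eta'\sum_{e\in\partial I}(P_{\eta'}*\mathsf m)(e).
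\tag{B.1}
$$

Apply Theorem 2, with accuracy $\kappa$ and weights $\mathbf 1_B$, at the two points $e+\mathrm i\eta'$ and on a grid of mesh $\kappa\eta$ in $I+\mathrm i\eta$. There are $O(\kappa^{-3})$ points in all. For large $N$, the probability of a failure at one of them is at most $C_\kappa e^{-c_\kappa N|I|}$.

Outside this event, the right side of (B.1) is at most $C\kappa|I|$. The inequality $|\partial_x(P_\eta*\mathsf m)|\le\eta^{-1}P_\eta*\mathsf m$ extends the grid estimate to all of $I$, with error $C\kappa$.

By Theorem 1, $\mathfrak g_j(x+\mathrm i\eta)\to\mathfrak g_j(x)$ as $\kappa\to0$, uniformly in $j$, $x$, $I$ and $\mathbf V$. Choosing $\kappa$ small proves the corollary for large $N$. The remaining values of $N$ are covered by increasing $C$. ∎
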